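\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Partially deterministic sampling with repairs:\\
upper and lower bounds on unions of subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
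\maketitle

\begin{abstract}
We consider compressed sensing with rows of a unitary matrix, when differences
of signals lie in a union of $M$ subspaces of dimension at most $\ell$. Plan,
Scott and Yilmaz showed that optimized Bernoulli sampling of $m$ rows has the
restricted isometry property (RIP) with probability $1-\delta$ once
$m\gtrsim L^2\log(20M\ell/\delta)$, where $L^2$ is a truncated sum of squared
local coherences. We ask how far a sampler that knows the subspaces can improve
on this. We show that whenever $m\gtrsim L^2$, the Bernoulli draw can be
repaired: after adding or reweighting at most $CM\ell\exp(-cm/L^2)$ rows on
average, the RIP holds with certainty. Consequently $O(m)$ rows suffice, with
denoising guarantees, once $m\gtrsim L^2\log(2+M\ell/m)$. Conversely, for every
real orthogonal matrix, every $\ell\le m$ and every vector of coherence bounds
with $64\le L^2\le m$, we construct unions of subspaces showing that no choice
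of rows improves on the factor $\log(M\ell/m)$ by more than constants. Our
barrier function also gives a product form of the matrix Chernoff lower tail
for Bernoulli selectors, in which the success probability $1-Nq$ in dimension
$N$ is replaced by $(1-q)^N$.
\end{abstract}

\noindent\textbf{Keywords:} Compressed sensing; Bernoulli sampling; Optimal
sampling; Lower bounds; Spectral sparsification.

\section{Introduction}
\label{sec:intro}
In many applications of compressed sensing (CS), magnetic resonance imaging
among them, the hardware fixes a unitary matrix $F\in\mathbb{K}^{n\times n}$
($\mathbb{K}=\R$ or $\mathbb{C}$) and the user only chooses which of its rows
to measure. The signal lies near a prior set $\cQ\subseteq\R^n$, and we assume
that $\cQ-\cQ$ is contained in a union $\cT$ of $M$ subspaces of dimension at
most $\ell$. The goal is to select few rows which, after rescaling, nearly
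preserve the norm of every vector of $\cT$. This is the restricted isometry
property (RIP), and it implies stable recovery.

Variable-density sampling favours rows with large \emph{local coherence}
$\alpha_j$, that is, rows that are well aligned with some vector of
$\cT$~\cite{PVW,KW,Berk,ACD,PSSY}. Plan, Scott and Yilmaz~\cite{PSY} keep row
$j$ independently with probability $w_j^\circ=\min(1,m\alpha_j^2/L^2)$, where
$L=L(\ba,m)\le\|\ba\|_2$ is chosen so that $m$ rows are kept on average. The
most coherent rows are thereby sampled deterministically. They prove the RIP,
and a denoising bound, with probability $1-\delta$ when
\begin{equation}
\label{eq:psy}
m\gtrsim L^2(\ba,m)\log\frac{20M\ell}{\delta}.
\end{equation}

A second line of work selects rows by inspecting the subspace itself. Batson,
Spielman and Srivastava~\cite{BSS} showed that $O(\ell)$ weighted rows suffice
for one subspace; see~\cite{MSS,BSU,CDKU} for equal-weight and constructive
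refinements, and~\cite{CHS} for summands of higher rank. Applied to the span of
$\cT$, this gives $O(M\ell)$ rows. The problem of treating many subspaces at
once is known in approximation theory as universal
discretization~\cite[Section 5]{DKT}. To our knowledge, the smaller of
\eqref{eq:psy} and $O(M\ell)$ has been the best bound available in terms of
$\ba$, $M$ and $\ell$. Neither is sharp. If $\alpha_j^2=\ell/n$,
$M\asymp\log\ell$ and $n$ is large, both give $\ell\log\ell$, and we show that
the worst-case answer is $\ell\log\log\ell$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Bernoulli draws need few repairs.} For $m\ge64L^2$, one pass
through the rows, using the subspaces, turns the optimized Bernoulli draw into
a selection that has the RIP with certainty. On average at most
$512M\ell\exp(-m/(64L^2))$ rows are added or reweighted
(Theorem~\ref{thm:repair}). Condition \eqref{eq:psy} describes the range in
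which this expectation is below $\delta$.
\item \textbf{A smaller sample complexity.} When
$m\gtrsim L^2\log(2+M\ell/m)$, the repaired scheme uses at most $3m$ rows on
average, and its error bound is, up to constants, at least as good as that
of~\cite{PSY} (Theorem~\ref{thm:recovery}).
\item \textbf{Lower bounds for a prescribed coherence vector.} For real
orthogonal $F$, $64\le L^2\le m$ and $\ell\le m$, the factor $\log(M\ell/m)$ is
necessary in the worst case over unions with coherences at most $\ba$, however
the rows are chosen. We also give a lower bound on the number of repairs
(Theorem~\ref{thm:lower}).
\item \textbf{A product bound for the unrepaired scheme.} For every $m<n$,
optimized Bernoulli sampling satisfies the lower half of the RIP with
probability at least $(1-\exp(-m/(6L^2)))^{M\ell}$
(Corollary~\ref{cor:product}).
\end{itemize}

\textbf{Motivation for repairs.}
In~\cite{PSY} the deterministic rows are fixed before any coin is tossed, so
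the random rows must cover all $M\ell$ directions unaided. Well before
\eqref{eq:psy} holds, they already cover all but a small fraction. It is
cheaper to treat the remaining directions individually once the draw has
revealed them. For hitting sets this is the classical alteration
method~\cite{Alon}. For subspaces, the poorly covered directions move as rows
are added, and the upper bound in the RIP must be preserved.

We handle this with the two-barrier method of~\cite{BSS}, in the randomized
one-pass form of Cohen, Musco and Pachocki~\cite{CMP}; see
also~\cite{LS,ALO}. The new ingredient is the potential $-\log\det(I-e^{-Y})$.
Near a barrier it behaves like $-\log\det Y$, and prevents failure. Away from
the barrier it behaves like the potential $\tr e^{-Y}$ of the matrix Chernoff
inequality~\cite{Tropp}, so that directions which are already covered cost
exponentially little.

\textbf{Structure and flow.}
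Section~\ref{sec:main} defines the repaired scheme and states the upper and
lower bounds. Section~\ref{sec:general} gives the underlying result for sums of
positive semidefinite matrices. Section~\ref{sec:product} applies the same
potential to Bernoulli sampling without repairs, and Section~\ref{sec:toy}
works through a toy example. Proofs are in Section~\ref{sec:proofs}.

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\bs f_j^*$ for the $j$th row of $F$. For a
matrix, $\|\cdot\|$ is the operator norm, and $\preceq$, $\prec$ refer to the
positive semidefinite order. Scalar functions act on real symmetric matrices
through their eigenvalues. The notation $a\lesssim b$ means $a\le Cb$ for an
absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For $y>0$
and $Y\succ0$ we set
\[
\psi(y):=-\log(1-e^{-y}),\qquad \phi(y):=-\psi'(y)=\frac1{e^y-1},\qquad
\Psi(Y):=\tr\psi(Y).
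\]
Note that $\Psi\ge0$, and that $\psi(y)\le2e^{-y}$ for $y\ge1$.

\section{Main result}
\label{sec:main}
We work with upper bounds on the local coherences.

\begin{definition}[Admissible union]
Let $\ba\in(0,1]^n$. A set $\cT\subseteq\R^n$, $\cT\neq\{0\}$, is
\emph{$(\ba,M,\ell)$-admissible} if it is a union of at most $M$ subspaces of
dimension at most $\ell$, and $|\bs f_j^*\bs x|\le\alpha_j\|\bs x\|_2$ for all
$\bs x\in\cT$ and $j\in[n]$.
\end{definition}

\begin{definition}[Weighted selection and RIP]
A set $\Omega\subseteq[n]$ together with positive numbers $(p_j)_{j\in\Omega}$
defines the matrix $A$ with rows $p_j^{-1/2}\bs f_j^*$, $j\in\Omega$. It has
the \emph{RIP} on $\cT$ if $|\|A\bs u\|_2-1|\le1/3$ for all unit vectors
$\bs u\in\cT$. We say that $\Omega$ \emph{detects} $\cT$ if no non-zero
$\bs u\in\cT$ has $\bs f_j^*\bs u=0$ for all $j\in\Omega$.
\end{definition}

Detection is necessary for the RIP, whatever the weights. When $\Omega$ is a
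Bernoulli sample with inclusion probabilities $p_j$, the matrix $A$ is the
preconditioned CS matrix $SDF$ of~\cite{PSY}. The following is their Setup 2.3,
with the measurements divided by $\sqrt{n/m}$.

\begin{setup}
\label{setup}
\leavevmode

\textbf{Prior and true signal.}
The prior satisfies $\cQ-\cQ\subseteq\cT$, where $\cT$ is
$(\ba,M,\ell)$-admissible. The signal is
$\bs x_0=\bar{\bs x}+\bs x^\perp\in\R^n$ with $\bar{\bs x}\in\cQ$.

\textbf{Measurement acquisition.}
We observe $y_j=\bs f_j^*\bs x_0+\sigma g_j/\sqrt n$ for $j\in\Omega$. The
$g_j$ are independent standard Gaussians, independent of the selection. If
$\mathbb K=\mathbb C$, their real and imaginary parts are independent standard
Gaussians.

\textbf{Signal reconstruction.}
The estimate $\hat{\bs x}\in\cQ$ minimizes
$\sum_{j\in\Omega}|\bs f_j^*\bs x-y_j|^2/p_j$ over $\bs x\in\cQ$, up to an
additive error $\varepsilon$.
\end{setup}

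\begin{definition}[Optimized Bernoulli weights {\cite{PSY}}]
\label{def:weights}
For an integer $1\le m<n$, let $\lambda>0$ be the solution of
$\sum_j\min(1,\lambda\alpha_j^2)=m$. Set
\[
w_j^\circ:=\min(1,\lambda\alpha_j^2),\qquad
L^2=L^2(\ba,m):=\frac m\lambda=\sum_{j=1}^n\min(\alpha_j^2,1/\lambda).
\]
\end{definition}

This agrees with the closed form in~\cite[Definition 2.4]{PSY},
by~\cite[Proposition 2.7]{PSY}.

To describe the repairs, let the columns of $P_i$ be an orthonormal basis of
the $i$th subspace of $\cT$, and form the block-diagonal matrices
\begin{equation}
\label{eq:B}
B_j:=\bigoplus_i\re\big(P_i^{\top}\bs f_j\bs f_j^*P_i\big)\in\R^{N\times N},
\qquad N\le M\ell .
\end{equation}
The $i$th block has quadratic form $\bs z\mapsto|\bs f_j^*P_i\bs z|^2$. Hence
$B_j\succeq0$, $\|B_j\|\le\alpha_j^2$ and $\sum_jB_j=I$.

\begin{definition}[Repaired Bernoulli sampling]
\label{def:repair}
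Let $B_1,\dots,B_n\succeq0$ be real $N\times N$ matrices with sum $I$. Let
$\lambda>0$ and $\theta\in(0,1)$, and let $\bs w\in(0,1]^n$ satisfy
\begin{equation}
\label{eq:w}
w_j\ge\min(1,\lambda\|B_j\|)\qquad\text{for all }j\in[n].
\end{equation}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Starting from
$Y_0^+=Y_0^-=\frac{\theta^2\lambda}{16}I$, compute for $j=1,\dots,n$
\begin{align*}
\tau_j&:=\tr\big(B_j[\phi(Y_{j-1}^+)+\phi(Y_{j-1}^-)]\big),\qquad
p_j:=\min\big(1,\max(w_j,\lambda\tau_j)\big),\qquad
\xi_j:=\one_{\{U_j\le p_j\}},\\
Y_j^\pm&:=Y_{j-1}^\pm+\frac{\theta\lambda}{8}
\Big[\frac\theta2\pm\Big(\frac{\xi_j}{p_j}-1\Big)\Big]B_j .
\end{align*}
The output is $\Omega=\{j:\xi_j=1\}$ with the numbers $p_j$. Row $j$ is a
\emph{repair} if $\xi_j=1$ and $p_j>w_j$, and $r$ denotes the number of
repairs.
\end{definition}

We will show that $Y_j^\pm\succ0$ always, so that the scheme is well defined.
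The set $\Omega$ contains the Bernoulli sample $\{j:U_j\le w_j\}$, and the two
weighted selections differ exactly at the repairs. The score $\tau_j$ acts as a
second squared coherence, which measures alignment with the directions that are
currently close to violating the RIP. A row is sampled deterministically when
its base weight is $1$ or when $\lambda\tau_j\ge1$.

\begin{theorem}[Repairing optimized Bernoulli sampling]
\label{thm:repair}
Let $\cT$ be $(\ba,M,\ell)$-admissible and $64L^2(\ba,m)\le m<n$. Run the
scheme of Definition~\ref{def:repair} with the matrices \eqref{eq:B},
$\theta=1/2$, $\lambda=m/L^2$, and any $\bs w\in(0,1]^n$ with
$\bs w\ge\bs w^\circ$. Then for every outcome
\[
\tfrac12\|\bs u\|_2^2\le\|A\bs u\|_2^2\le\tfrac32\|\bs u\|_2^2
\qquad\text{for all }\bs u\in\cT,
\]
so $A$ has the RIP on $\cT$. Moreover $\E\|A\bs x\|_2^2=\|\bs x\|_2^2$ for
each $\bs x\in\R^n$, and
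\begin{equation}
\label{eq:Er}
\E r\le512\,M\ell\exp\Big(-\frac{m}{64L^2(\ba,m)}\Big).
\end{equation}
\end{theorem}

\begin{remark}
If $r=0$, the output is the Bernoulli sample itself. The right side of
\eqref{eq:Er} therefore bounds the probability that optimized Bernoulli
sampling lacks the RIP, which recovers the RIP under \eqref{eq:psy}.
\end{remark}

\begin{theorem}[Recovery with repaired sampling]
\label{thm:recovery}
Under Setup~\ref{setup}, let $\delta\in(0,1)$ and suppose that $m<n$ satisfies
\begin{equation}
\label{eq:new}
m\ge64L^2(\ba,m)\log\Big(e+\frac{512M\ell}{m}\Big).
\end{equation}
Sample as in Theorem~\ref{thm:repair} with $w_j=\max(w_j^\circ,m/n)$. Then
$\E|\Omega|\le3m$, and with probability at least $1-\delta$, for all
$\bs x_0\in\R^n$,
\[
\|\hat{\bs x}-\bs x_0\|_2\le\frac{4\nu\sigma}{\sqrt m}
\Big(\sqrt\ell+\sqrt{2\log\tfrac{2M}\delta}\Big)
+\|\bs x^\perp\|_2+3\|A\bs x^\perp\|_2+\tfrac32\sqrt\varepsilon,
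\qquad \nu^2:=\min\Big(\frac32,\frac{2L^2}\delta+\frac mn\Big).
\]
\end{theorem}

\begin{remark}
Up to constants, the second entry in $\nu^2$ is the noise factor
of~\cite[Theorem 2.8]{PSY}. The first comes from the floor $m/n$, a standard
device, and is at most $3/2$ times their alternative factor
$L^2/(n\min_j\alpha_j^2)\ge1$. Condition \eqref{eq:new} does not involve
$\delta$. It also removes $\log\ell$: if $\ell$ is the largest dimension of a
subspace of $\cT$ and $m\ge L^2$, then $\ell\le2\|\ba\|_2^2\le2m$, because the
blocks in \eqref{eq:B} have rank at most two. Thus $m\gtrsim L^2\log(2M)$
suffices.
\end{remark}

We now show that these improvements cannot be taken much further.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $F$ be real orthogonal and $\ba\in(0,1]^n$. Let $M,\ell,m$ be positive
integers with $\ell\le m<n$ and $64\le L^2(\ba,m)\le m$.
\begin{enumerate}
\item If $m\le L^2\log_4\frac{M\ell}{4m}$, there is an
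$(\ba,M,\ell)$-admissible $\cT$ that is not detected by any set of fewer than
$m/32$ rows.
\item For every random set $\Omega\subseteq[n]$ with $\E|\Omega|\le m/64$,
there is an $(\ba,M,\ell)$-admissible $\cT$ such that the least number of rows
that must be added to $\Omega$ to detect $\cT$ has expectation at least
\[
2^{-10}\min\big(L^2,\;M\ell\exp(-2m/L^2)\big).
\]
\item If $\ell\ge2$ and $m\le L^2\log_4\frac{\sqrt M\ell}{24m}$, there is a
union of subspaces $\cQ$ such that $\cQ-\cQ$ is $(\ba,M,\ell)$-admissible and
$\cQ$ is not detected by any set of fewer than $m/32$ rows.
\end{enumerate}
\end{theorem}

Part 1 is the counterpart of \eqref{eq:new}. Part 2 is the counterpart of
\eqref{eq:Er}, and applies to any first stage that depends only on
$(\ba,M,\ell)$, Bernoulli or not. Part 3 concerns recovery itself. A whole line
of signals in $\cQ$ produces the same measurements, so every decoder has
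unbounded worst-case error.

The upper and lower bounds combine into an explicit formula.

\begin{corollary}[Worst-case number of rows]
\label{cor:order}
Let $F$ be real orthogonal, $\ba\in(0,1]^n$ and $1\le\ell\le\|\ba\|_2^2$. Let
$m_{\mathrm{opt}}$ be the least integer such that every
$(\ba,M,\ell)$-admissible union has a weighted selection of at most
$m_{\mathrm{opt}}$ rows with the RIP. Define
\[
m_\star:=\inf_{t\ge0}\Big\{\sum_{j=1}^n\min(1,t\alpha_j^2)+M\ell e^{-t}\Big\},
\qquad
n_a:=\min\Big\{|\Omega|:\sum_{j\notin\Omega}\alpha_j^2\le a\Big\}.
\]
Then
\[
\min(m_\star,n_{64})\lesssim m_{\mathrm{opt}}\lesssim\min(m_\star,n_{1/2}).
\]
In particular, $m_{\mathrm{opt}}\asymp m_\star$ whenever
$n_{64}\gtrsim m_\star$. If $\alpha_j^2=K/n$ for all $j$, with
$\max(128,\ell)\le K\le n$, then
\[
m_{\mathrm{opt}}\asymp\min\big(n,\;K\log(1+M\ell/K)\big).
\]
\end{corollary}

The two terms in $m_\star$ count Bernoulli rows and repairs. The numbers $n_a$
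account for coherences that decay so quickly that the most coherent rows
suffice on their own.

\begin{remark}[Scope]
The scheme needs the list of subspaces, and performs two eigendecompositions of
order at most $\ell$ per row and per subspace. It improves the order of
\eqref{eq:psy} when $\log(2+M\ell/m)\ll\log(M\ell)$, as for a mixture of a few
high-dimensional linear models. For sparse and generative priors $M$ is usually
exponentially large, and the scheme is then neither efficient nor needed.
Indeed, if $M\ge(24m)^4$, the logarithm in Theorem~\ref{thm:lower}(3) is at
least $\frac14\log_4(M\ell)$. Under the hypotheses of that part,
\eqref{eq:psy} is then the best possible condition in terms of $(\ba,M,\ell)$
at constant $\delta$, up to constants. Particular priors may of course need
fewer rows.
\end{remark}

\section{General matrix sums}
\label{sec:general}
Our upper bounds use nothing about the $B_j$ beyond positivity, their norms and
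their sum. They rest on one differential inequality.

\begin{lemma}[Curvature of the potential]
\label{lem:curv}
Let $Y\succ0$ and $X\succeq0$. On the open interval
$\mathcal I=\{t\in\R:Y+tX\succ0\}$, set $s(t):=\tr(X\phi(Y+tX))\ge0$. Then
\[
\frac{d}{dt}\Psi(Y+tX)=-s(t),\qquad 0\le-s'(t)\le s(t)^2+\|X\|\,s(t).
\]
\end{lemma}

In particular, $\Psi$ is decreasing in the positive semidefinite order.
Integrating the inequality controls a single step.

\begin{lemma}[One step]
\label{lem:step}
Let $Y\succ0$, $X\succeq0$ and $s=\tr(X\phi(Y))$, and suppose that
$\|X\|+s\le\rho\le1/2$. Then for every $t\in[-1,1]$ we have $Y+tX\succ0$ and
\[
\Psi(Y+tX)\le\Psi(Y)-(t-\rho t^2)\,s.
\]
\end{lemma}

\begin{theorem}[Repaired sampling of a matrix sum]
\label{thm:general}
In Definition~\ref{def:repair}, for every outcome, $Y_j^\pm\succ0$ for all $j$
and
\[
\Big\|\sum_{j=1}^n\frac{\xi_j}{p_j}B_j-I\Big\|<\theta .
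\]
Moreover $\E[\xi_j/p_j]=1$ for all $j$, and
\[
\E r\le R:=\frac{64N}{\theta^2}\,\psi\Big(\frac{\theta^2\lambda}{16}\Big),
\qquad \E|\Omega|\le\sum_jw_j+R .
\]
An outcome with $|\Omega|\le\sum_jw_j+R$ can be found deterministically in one
pass.
\end{theorem}

\begin{corollary}[Sparse sums]
\label{cor:sparse}
Let $B_1,\dots,B_n\succeq0$ be real $N\times N$ matrices with sum $I$, let
$K=\sum_j\|B_j\|$, and let $\theta\in(0,1)$. There are coefficients $c_j\ge0$,
at most $64\theta^{-2}K\log(eN/K)$ of them non-zero, such that
$\|\sum_jc_jB_j-I\|<\theta$.
\end{corollary}

\begin{proof}
Discard zero matrices, and note that $K\le\sum_j\tr B_j=N$. Apply
Theorem~\ref{thm:general} with $\lambda=16\theta^{-2}\log(eN/K)$ and
$w_j=\min(1,\lambda\|B_j\|)$. Then $\sum_jw_j\le\lambda K$ and
$R\le128K/(e\theta^2)\le48K/\theta^2$.
\end{proof}

Since $1\le K\le N$, this contains both the bound $O(K\log(2N)/\theta^2)$ of
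independent sampling~\cite{Tropp} and the bound $O(N/\theta^2)$
of~\cite{BSS,CHS}. The coefficients are chosen by the algorithm. A two-sided
bound with prescribed coefficients is a question of Kadison--Singer
type~\cite{MSS}, which we do not address. For the lower bound alone, the next
section does allow prescribed coefficients.

\section{Variable-density sampling without repairs}
\label{sec:product}
The function $e^{-\Psi(Y)}=\det(I-e^{-Y})$ yields a submartingale for ordinary
Bernoulli selectors. This gives a bound on the success probability that remains
informative when \eqref{eq:psy} fails.

\begin{theorem}[Matrix Chernoff lower tail in product form]
\label{thm:product}
Let $B_1,\dots,B_n\succeq0$ be real $N\times N$ matrices with sum $I$. Let
$\lambda>0$, let $\bs w\in(0,1]^n$ satisfy \eqref{eq:w}, and let
$\xi_j\sim\mathrm{Ber}(w_j)$ be independent. Then for $a\in(0,1)$,
\[
\Prob\Big\{\sum_{j=1}^n\frac{\xi_j}{w_j}B_j\succ aI\Big\}\ge(1-q)^N,
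\qquad q:=\exp\big(-\lambda(1-a+a\log a)\big).
\]
\end{theorem}

The matrix Chernoff inequality~\cite{Tropp} gives $1-Nq$ with the same $q$. For
commuting $B_j$, the product form follows from the scalar Chernoff bound and
Harris' inequality~\cite{Harris}. The theorem shows that commutativity is not
needed. The sampling model does matter: for fewer than $N$ draws with
replacement from rank-one matrices, the probability is zero.

\begin{corollary}[Lower RIP with the Bernoulli preconditioner]
\label{cor:product}
Let $\cT$ be $(\ba,M,\ell)$-admissible and $1\le m<n$. With probability at
least $(1-e^{-m/(6L^2)})^{M\ell}$, the optimized Bernoulli sample $\Omega$
satisfies
\begin{equation}
\label{eq:lowerrip}
\sum_{j\in\Omega}\frac{|\bs f_j^*\bs u|^2}{w_j^\circ}\ge\frac49\|\bs u\|_2^2
\qquad\text{for all }\bs u\in\cT.
\end{equation}
Furthermore, \eqref{eq:lowerrip} holds for some $\Omega$ with
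$|\Omega|\le\frac32\big[m+M\ell\,\psi(m/(6L^2))\big]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:product} to \eqref{eq:B} with $a=4/9$, for which
$1-a+a\log a>1/6$. Let $\mathcal G$ be the event \eqref{eq:lowerrip}. Since
$\E\,2^{|\Omega|}=\prod_j(1+w_j^\circ)\le e^m$, some outcome in $\mathcal G$
has $2^{|\Omega|}\le e^m/\Prob(\mathcal G)$. Take logarithms and use
$1/\log2<3/2$.
\end{proof}

Under \eqref{eq:new}, the lower half of the RIP can thus be obtained from
$O(m)$ rows with the preconditioner of~\cite{PSY} unchanged. If $\ba$ is
constant, all these rows have equal weight.

\section{Toy example}
\label{sec:toy}
Let $F=I$ and $n=\ell b$, and split the coordinates into $\ell$ blocks of
length $b$. Let $\cT$ be the subspace of vectors that are constant on each
block. Then $M=1$, $\alpha_j^2=1/b$, $L^2=\ell$ and $\lambda=m/\ell$. No row is
saturated, and optimized Bernoulli sampling is uniform.

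Each block is missed independently, with probability $(1-\lambda/b)^b$. This
tends to $e^{-\lambda}$ as $b\to\infty$, so the sample detects $\cT$ with
limiting probability $(1-e^{-\lambda})^\ell$. That is exactly the bound of
Theorem~\ref{thm:product} as $a\downarrow0$. It also shows that the unrepaired
scheme needs $m\gtrsim\ell\log\ell$ here, so the term $\log\ell$ in
\eqref{eq:psy} cannot be removed by a better analysis of that scheme. On the
other hand, only $\ell e^{-\lambda}$ blocks are missed on average in the limit,
and one added row per missed block restores detection. Theorem~\ref{thm:repair}
says that, up to constants, no union of subspaces needs more repairs per
dimension than this example.

Now keep the bounds $\alpha_j^2=\ell/n$ with $\ell\ge128$ and $n$ large, but
allow $M$ arbitrary subspaces. The earlier bounds are of order
$\ell\log(M\ell)$ and $M\ell$. By Corollary~\ref{cor:order}, the worst-case
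number of rows is of order $\ell\log(1+M)$.

\section{Proofs}
\label{sec:proofs}
\subsection{Properties of the potential}
\begin{proof}[Proof of Lemma~\ref{lem:curv}]
The first identity holds because $\psi'=-\phi$. Fix $t\in\mathcal I$ and work
in an orthonormal eigenbasis of $Y+tX$, with eigenvalues $y_i>0$. Write
$\phi_i=\phi(y_i)$ and $G=\phi(Y+tX)$. The Daleckii--Krein
formula~\cite[Section V.3]{Bhatia} gives
\[
-s'(t)=-\sum_{i,k}X_{ik}^2\,\frac{\phi_i-\phi_k}{y_i-y_k}
=\sum_{i,k}X_{ik}^2\,\frac{e^{y_i}-e^{y_k}}{y_i-y_k}\,\phi_i\phi_k ,
\]
where the quotients are read as derivatives when $y_i=y_k$. Every term is
non-negative. The last quotient is the average of the exponential between $y_k$
and $y_i$, so by convexity it is at most $(e^{y_i}+e^{y_k})/2$. Using
$e^{y}\phi(y)=1+\phi(y)$, we get
\[
-s'(t)\le\sum_{i,k}X_{ik}^2\Big(\phi_i\phi_k+\frac{\phi_i+\phi_k}2\Big)
=\tr\big[(G^{1/2}XG^{1/2})^2\big]+\tr(X^2G).
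\]
The matrix $G^{1/2}XG^{1/2}$ is positive semidefinite with trace $s(t)$, so the
first term is at most $s(t)^2$. The second is at most $\|X\|s(t)$, because
$X^2\preceq\|X\|X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We may assume $X\ne0$, so that $s(t)>0$ on $\mathcal I$. Put
$\kappa(t)=s(t)+\|X\|$. Lemma~\ref{lem:curv} gives
$|\kappa'|\le s(t)\kappa\le\kappa^2$, that is, $|(1/\kappa)'|\le1$. Hence
$\kappa(t)\le\rho/(1-\rho|t|)$ on $\mathcal I\cap[-1,1]$. The same lemma gives
$|(\log s(t))'|\le\kappa(t)$, and so on this set
\[
1-\rho|t|\le\frac{s(t)}{s(0)}\le\frac1{1-\rho|t|}.
\]
Since $\rho\le1/2$, it follows that $|s(t)-s(0)|\le2\rho|t|s(0)$. Integrating
$\frac d{dt}\Psi(Y+tX)=-s(t)$ proves the stated inequality on
$\mathcal I\cap[-1,1]$.

In particular, $\Psi(Y+tX)$ is bounded on that set. The interval $\mathcal I$
contains $[0,\infty)$, and $\Psi(Y+tX)$ tends to infinity at a finite endpoint
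of $\mathcal I$. Therefore $[-1,1]\subseteq\mathcal I$.
\end{proof}

\subsection{Counting the repairs}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\Psi_j=\Psi(Y_j^+)+\Psi(Y_j^-)$, and let $\E_j$ be expectation
conditional on $\xi_1,\dots,\xi_{j-1}$. These variables determine
$Y_{j-1}^\pm$, $\tau_j$ and $p_j$. Assuming $Y_{j-1}^\pm\succ0$, we show that
$Y_j^\pm\succ0$ and
\begin{equation}
\label{eq:drift}
\E_j\Psi_j\le\Psi_{j-1}-\frac{\theta^2}{32}\,p_j\one_{\{p_j>w_j\}} .
\end{equation}
We drop the index $j$ from $B,w,\tau,p,\xi$. By \eqref{eq:w}, $w<1$ implies
$\lambda\|B\|\le w$.

\medskip\noindent\textbf{Random rows ($p<1$).}
Here $p=\max(w,\lambda\tau)$. Set
\[
X=\frac{\theta\lambda}{4p}B,\qquad t^\pm=\frac{p\theta}4\pm\frac{\xi-p}2,
\qquad s^\pm=\tr(X\phi(Y_{j-1}^\pm)).
\]
Then $Y_j^\pm=Y_{j-1}^\pm+t^\pm X$ and $|t^\pm|\le1$. Also
$\|X\|\le\theta/4$ and $s^++s^-=\theta\lambda\tau/(4p)\le\theta/4$. So
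Lemma~\ref{lem:step} applies with $\rho=\theta/2$, and $Y_j^\pm\succ0$ for both
values of $\xi$. We have
\[
\E_jt^\pm=\frac{p\theta}4,\qquad
\E_j(t^\pm)^2=\frac{p^2\theta^2}{16}+\frac{p(1-p)}4\le\frac p4 ,
\]
and therefore
\[
\E_j\Psi_j-\Psi_{j-1}\le
-\Big(\frac{p\theta}4-\frac{p\theta}8\Big)\frac{\theta\lambda\tau}{4p}
=-\frac{\theta^2}{32}\lambda\tau .
\]
If $p>w$, then $p=\lambda\tau$. This proves \eqref{eq:drift}.

\medskip\noindent\textbf{Rows saturated from the start ($w=1$).}
Here $p=\xi=1$, and both matrices increase by $\frac{\theta^2\lambda}{16}B$.
They stay positive definite, and $\Psi_j\le\Psi_{j-1}$.

\medskip\noindent\textbf{Rows saturated by their score ($w<p=1$).}
Both matrices again increase by $\frac{\theta^2\lambda}{16}B$, and now
$\lambda\tau\ge1>\lambda\|B\|$. Set $X=\frac\theta{4\tau}B$ and define $s^\pm$
as before. Then $\|X\|\le\theta/4$, $s^++s^-=\theta/4$, and
$\frac{\theta^2\lambda}{16}B\succeq\frac\theta4X$. By monotonicity of $\Psi$
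and Lemma~\ref{lem:step} with $t=\theta/4$ and $\rho=\theta/2$,
\[
\Psi_j-\Psi_{j-1}\le-\Big(\frac\theta4-\frac{\theta^3}{32}\Big)\frac\theta4
\le-\frac{\theta^2}{32}.
\]

\medskip\noindent\textbf{Conclusion.}
By induction, $Y_n^\pm\succ0$. With $W=\sum_j(\xi_j/p_j)B_j$, the identity
$\sum_jB_j=I$ gives
\[
Y_n^\pm=\frac{\theta\lambda}8\big[\theta I\pm(W-I)\big],
\]
so $\|W-I\|<\theta$. Clearly $\E_j[\xi_j/p_j]=1$. Summing \eqref{eq:drift} and
using $\Psi_n\ge0$,
\[
\E r=\E\sum_jp_j\one_{\{p_j>w_j\}}\le\frac{32}{\theta^2}\Psi_0=R .
\]
Finally, $p_j-w_j\le p_j\one_{\{p_j>w_j\}}$. Hence
$\frac{32}{\theta^2}\Psi_j+\sum_{i\le j}(\xi_i-w_i)$ is a supermartingale
starting at $R$, which gives the bound on $\E|\Omega|$. At each step, some
value of $\xi_j$ with positive conditional probability does not increase this
supermartingale. Always choosing such a value gives the deterministic
statement.
\end{proof}

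\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Condition \eqref{eq:w} holds because $\|B_j\|\le\alpha_j^2$. If
$\bs u=P_i\bs z$, then $\|A\bs u\|_2^2$ is the quadratic form at $\bs z$ of the
$i$th block of $\sum_j(\xi_j/p_j)B_j$. The two-sided bound thus follows from
Theorem~\ref{thm:general} with $\theta=1/2$. It implies the RIP, since
$\sqrt{1/2}\ge2/3$ and $\sqrt{3/2}\le4/3$. The identity
$\E\|A\bs x\|_2^2=\|\bs x\|_2^2$ follows from $\E[\xi_j/p_j]=1$. Lastly,
$\lambda\ge64$ gives $R=256N\psi(\lambda/64)\le512M\ell e^{-\lambda/64}$.
\end{proof}

\subsection{Bounding the recovery error}
\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
By \eqref{eq:new}, $m\ge64L^2$ and the right side of \eqref{eq:Er} is at most
$m$. Since $\sum_jw_j\le2m$, we get $\E|\Omega|\le3m$. The rest follows the
usual least-squares argument, as in~\cite{PSSY}.

Let $\bs e=(\sigma g_j/\sqrt{np_j})_{j\in\Omega}$ and
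$Z=\sup\{\re\langle A\bs u,\bs e\rangle:\bs u\in\cT,\ \|\bs u\|_2\le1\}$. Put
$\bs v=\hat{\bs x}-\bar{\bs x}\in\cT$. Comparing the objective at
$\hat{\bs x}$ and at $\bar{\bs x}$ gives
\[
\|A\bs v\|_2^2\le2\|A\bs v\|_2\|A\bs x^\perp\|_2+2Z\|\bs v\|_2+\varepsilon .
\]
As $\|\bs v\|_2\le\sqrt2\|A\bs v\|_2$, this implies
$\|A\bs v\|_2\le2\|A\bs x^\perp\|_2+2\sqrt2Z+\sqrt\varepsilon$, and so
\begin{equation}
\label{eq:det}
\|\hat{\bs x}-\bs x_0\|_2\le
4Z+\|\bs x^\perp\|_2+3\|A\bs x^\perp\|_2+\tfrac32\sqrt\varepsilon .
\end{equation}

Condition on the selection. For a unit vector $\bs u\in\cT$, the variable
$\re\langle A\bs u,\bs e\rangle$ is a centred Gaussian with variance
\[
V(\bs u)=\frac{\sigma^2}n\sum_j\frac{\xi_j|\bs f_j^*\bs u|^2}{p_j^2}.
\]
Since $p_j\ge m/n$, we have
$V(\bs u)\le\frac{\sigma^2}m\|A\bs u\|_2^2\le\frac{3\sigma^2}{2m}$. For a
second bound, note that the rows with $w_j^\circ=1$ contribute at most $1$ to
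the sum, while all other rows satisfy $|\bs f_j^*\bs u|^2/p_j\le1/\lambda$. By
Markov's inequality, $\sum_j\xi_j/p_j\le2n/\delta$ with probability at least
$1-\delta/2$. On this event $V(\bs u)\le\nu^2\sigma^2/m$ for all unit
$\bs u\in\cT$.

On each subspace, the supremum defining $Z$ is then the norm of a centred
Gaussian vector of dimension at most $\ell$, with covariance at most
$(\nu^2\sigma^2/m)I$. It exceeds $\nu\sigma(\sqrt\ell+t)/\sqrt m$ with
probability at most $e^{-t^2/2}$. Take $t^2=2\log(2M/\delta)$, apply a union
bound over the subspaces, and substitute into \eqref{eq:det}.
\end{proof}

\subsection{The product bound}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
Define $H(Y)=\det(I-e^{-Y})$ for $Y\succ0$, and $H(Y)=0$ for all other
symmetric $Y$. This function is continuous, increasing, and takes values in
$[0,1]$.

Fix $Y\succ0$ and $0\preceq X\preceq I$, and let $f(t)=H(Y+tX)$. We claim that
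\begin{equation}
\label{eq:tangent}
f(t)\ge f(0)+f'(0)(1-e^{-t})\qquad\text{for all }t\in\R .
\end{equation}
On $\mathcal I$, Lemma~\ref{lem:curv} gives $f'=sf\ge0$ and
$f''+f'=(s'+s^2+s)f\ge0$. Thus $e^tf'(t)$ is increasing. It follows that
$f'(t)\ge e^{-t}f'(0)$ for $t\ge0$, with the reverse inequality for $t\le0$ in
$\mathcal I$. Integrating from $0$ proves \eqref{eq:tangent} on $\mathcal I$.
If $\mathcal I$ has a finite left endpoint $t_0$, then by continuity the right
side of \eqref{eq:tangent} at $t_0$ is at most $f(t_0)=0$. That side is
increasing in $t$, so \eqref{eq:tangent} also holds for $t\le t_0$.

Let $b=\log(1/a)$, and define
\[
Y_0=\lambda(1-a-ab)I,\qquad
Y_j=Y_{j-1}+\lambda\Big(\frac{b\,\xi_j}{w_j}-(1-a)\Big)B_j .
\]
We show that $H(Y_j)$ is a submartingale. There is nothing to check at step $j$
unless $Y_{j-1}\succ0$. If $w_j=1$, the increment is positive semidefinite,
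because $b\ge1-a$. If $w_j<1$, then $X=\lambda B_j/w_j\preceq I$, and the
increment is $tX$ with $t=b\xi_j-(1-a)w_j$. In that case
\[
\E e^{-t}=\big(1-(1-a)w_j\big)e^{(1-a)w_j}\le1,
\]
and \eqref{eq:tangent} gives $\E[H(Y_j)\mid\xi_1,\dots,\xi_{j-1}]\ge H(Y_{j-1})$.

Finally, $Y_n=\lambda b\big(\sum_j(\xi_j/w_j)B_j-aI\big)$, and
$\Prob\{Y_n\succ0\}\ge\E H(Y_n)\ge H(Y_0)=(1-q)^N$.
\end{proof}

\subsection{Lower bounds}
\label{sec:lowerproof}
The construction uses the optimized weights to bundle the rows, and places a
binary linear code on the bundles. The dimension count that makes a codeword
invisible is the one in the standard integrality-gap example for set
cover~\cite[Chapter 13]{Vazirani}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Applying $F$ to all signals, we may assume that $F=I$. We have
$\lambda=m/L^2\ge1$. Put $h=\lceil\lambda\rceil\le2\lambda$ and
$k=\lfloor m/(32h)\rfloor$. Since $m/(32h)\ge L^2/64\ge1$,
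\begin{equation}
\label{eq:k}
k\ge\frac m{64h}\ge\frac{L^2}{128}.
\end{equation}

\medskip\noindent\textbf{Bundles.}
Scan the rows in order, and close a bundle as soon as its total
$\bs w^\circ$-weight reaches $1$. Each closed bundle has weight in $[1,2)$, and
the leftover rows have weight less than $1$. The total weight is the integer
$m$, so there are at least $m/2$ closed bundles. To a closed bundle
$\mathcal B$ attach the unit vector $\bs v$ supported on $\mathcal B$ with
entries $v_j=(w_j^\circ/\sum_{i\in\mathcal B}w_i^\circ)^{1/2}$. It satisfies
\begin{equation}
\label{eq:bundle}
v_j^2\le w_j^\circ\le\lambda\alpha_j^2 .
\end{equation}
Form $k$ disjoint \emph{parts}, each made of $16h$ bundles. Let $\bs v_{a,i}$
be the vector of the $i$th bundle of part $a$.

\medskip\noindent\textbf{Code vectors.}
There is a linear code $\mathcal C\subseteq\mathbb F_2^{16h}$ of dimension $2h$
whose non-zero words all have at least $4h$ ones. Indeed, under a uniformly
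random linear map $\mathbb F_2^{2h}\to\mathbb F_2^{16h}$, the image of a fixed
non-zero vector has fewer than $4h$ ones with probability at most $e^{-2h}$, by
Hoeffding's inequality, and $4^he^{-2h}<1$. View codewords as real $0/1$
vectors, and define
\[
\bs u_{a,c}=\sum_{i=1}^{16h}c_i\bs v_{a,i},
\qquad a\in[k],\quad c\in\mathcal C\setminus\{0\}.
\]
There are $J=4^h-1\le4^{\lambda+1}$ such \emph{code vectors} in each part.

Given a set $\Omega$, call a part \emph{light} if it contains fewer than $2h$
rows of $\Omega$. These rows meet fewer than $\dim\mathcal C$ bundles, so some
non-zero codeword vanishes on all the bundles that they meet. Thus \emph{every
light part has a code vector that vanishes on $\Omega$}.

\medskip\noindent\textbf{Coherences.}
We claim that if a subspace is spanned by code vectors, at most two from each
part, then all its elements satisfy $|x_j|\le\alpha_j\|\bs x\|_2$.

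First let $c,c'$ be distinct non-zero codewords and $\bs z=sc+tc'$ with
$s,t\in\R$. The positions where $(c_i,c_i')$ equals $(1,0)$, $(0,1)$ and
$(1,1)$ form three classes, on which $z_i$ equals $s$, $t$ and $s+t$. The union
of any two classes is the support of a non-zero codeword, namely $c$, $c'$ or
their sum modulo $2$. Hence two of the classes have at least $2h$ elements
each. Let $\zeta_1,\zeta_2$ be the values of $\bs z$ on these two. The third
value is their sum or difference, so
\[
\|\bs z\|_2^2\ge2h(\zeta_1^2+\zeta_2^2)\ge h(|\zeta_1|+|\zeta_2|)^2
\ge h\|\bs z\|_\infty^2 .
\]
Taking $t=0$ covers multiples of a single codeword. Now let $\bs x$ lie in the
subspace. It vanishes outside the parts, and its restriction to part $a$ is
$\sum_iz_i\bs v_{a,i}$ for some such $\bs z$. For a row $j$ in this part,
\eqref{eq:bundle} gives
\[
x_j^2\le\lambda\alpha_j^2\|\bs z\|_\infty^2
\le\frac\lambda h\alpha_j^2\|\bs z\|_2^2\le\alpha_j^2\|\bs x\|_2^2 ,
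\]
which proves the claim.

\medskip\noindent\textbf{The union.}
Arrange the $kJ$ code vectors on a cycle so that their parts repeat in the
order $1,2,\dots,k$. Let $\ell'=\min(\ell,k)$. Take an arc of
$\min(M\ell',kJ)$ consecutive vectors, with uniformly random starting point.
Cut it into at most $M$ runs of length at most $\ell'$, and let $\cT$ be the
union of the spans of the runs. A run contains at most one vector from each
part, so $\cT$ is $(\ba,M,\ell)$-admissible. Since $\ell,k\le m$, we have
$\ell'/k\ge\ell/m$. Each code vector therefore lies in the arc with probability
\begin{equation}
\label{eq:pi}
\pi=\min\Big(1,\frac{M\ell'}{kJ}\Big)
\ge\min\Big(1,\frac{M\ell}{m\,4^{\lambda+1}}\Big).
\end{equation}

\medskip\noindent\textbf{Part 1.}
The hypothesis reads $M\ell\ge m4^{\lambda+1}$. So $\pi=1$, and $\cT$ contains
every code vector. By \eqref{eq:k}, a set of fewer than $m/32\le2hk$ rows
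leaves some part light, and hence does not detect $\cT$.

\medskip\noindent\textbf{Part 2.}
Choose the arc independently of $\Omega$. At most $|\Omega|/(2h)$ parts are not
light. By \eqref{eq:k}, the expected number of light parts is thus at least
$k-m/(128h)\ge k/2$. In each light part fix a code vector that vanishes on
$\Omega$, by a rule depending only on $\Omega$. If this vector lies in the arc,
a row from that part must be added. The parts are disjoint, so by \eqref{eq:k}
and \eqref{eq:pi} the expected number of added rows is at least
\[
\frac{k\pi}2\ge
\min\Big(\frac{L^2}{256},\frac{M\ell}{1024\,\lambda4^\lambda}\Big)
\ge2^{-10}\min\big(L^2,M\ell e^{-2\lambda}\big),
\]
where we used $\lambda4^\lambda\le e^{2\lambda}$. Some fixed arc attains at
least this average.

\medskip\noindent\textbf{Part 3.}
Let $M_0=\lfloor\sqrt M\rfloor$ and $\ell_0=\lfloor\ell/2\rfloor$. Then
$M_0\ell_0\ge\sqrt M\ell/6\ge m4^{\lambda+1}$. Let $\cQ$ be the union built in
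Part 1 for $(M_0,\ell_0)$. The set $\cQ-\cQ$ is the union of the at most
$M_0^2\le M$ pairwise sums of its subspaces. Each sum has dimension at most
$\ell$ and is spanned by at most two code vectors from each part. By the claim
above, $\cQ-\cQ$ is $(\ba,M,\ell)$-admissible.
\end{proof}

\subsection{The worst-case number of rows}
\begin{proof}[Proof of Corollary~\ref{cor:order}]
Write $\beta(t)=\sum_j\min(1,t\alpha_j^2)$, and note that
$\beta(Ct)\le C\beta(t)$ for $C\ge1$.

\medskip\noindent\textbf{Upper bound.}
A set attaining $n_{1/2}$, with all $p_j=1$, gives
$1/2\le\|A\bs u\|_2^2\le1$ for unit $\bs u\in\cT$. So
$m_{\mathrm{opt}}\le n_{1/2}$. For $t\ge1$, apply Theorem~\ref{thm:general} to
\eqref{eq:B} with $\theta=1/2$, $\lambda=64t$ and
$w_j=\min(1,\lambda\alpha_j^2)$. This gives
$m_{\mathrm{opt}}\le64\beta(t)+512M\ell e^{-t}$. For $t<1$,
Corollary~\ref{cor:sparse} and the inequality $K\log(eN/K)\le N$ give
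$m_{\mathrm{opt}}\le256M\ell\lesssim M\ell e^{-t}$. Hence
$m_{\mathrm{opt}}\lesssim m_\star$.

\medskip\noindent\textbf{Lower bound.}
Since $\|\ba\|_2\ge1$, the line spanned by $F^\top\ba$ is admissible, and so
$m_{\mathrm{opt}}\ge1$. We may therefore assume that
$\min(m_\star,n_{64})\ge6$. Put
\[
m=\big\lfloor\min(n_{64}-1,\,m_\star/6)\big\rfloor .
\]
Then $1\le m<n$ and $m\ge\min(m_\star,n_{64})/12$. Take $\lambda$ and $L$ from
Definition~\ref{def:weights}. At most $m<n_{64}$ rows have $w_j^\circ=1$, so
$L^2\ge\sum_{j:w_j^\circ<1}\alpha_j^2>64$. Moreover
\[
6m\le m_\star\le\beta(2\lambda)+M\ell e^{-2\lambda}\le2m+M\ell e^{-2\lambda},
\]
and so $M\ell\ge4me^{2\lambda}\ge m4^{\lambda+1}$.

If $\lambda\ge1$, then $L^2\le m$ and $\ell\le\|\ba\|_2^2=\beta(1)\le m$.
Theorem~\ref{thm:lower}(1) gives $m_{\mathrm{opt}}\ge m/32$. If $\lambda<1$,
reduce to $F=I$ and form bundles as in Section~\ref{sec:lowerproof}. Distribute
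$\lceil m/2\rceil\le M\ell$ of the bundle vectors among $M$ subspaces of
dimension at most $\ell$. They have disjoint supports, so the union is
admissible by \eqref{eq:bundle}, and detecting it takes at least $m/2$ rows.

\medskip\noindent\textbf{Constant coherences.}
If $\alpha_j^2=K/n$ and $K\ge128$, then $n_{64}\ge n/2\ge m_\star/2$. Also
$\beta(t)=\min(n,tK)$, so $m_\star$ is the smaller of $n$ and
$\inf_{t\ge0}(tK+M\ell e^{-t})$. This infimum equals $M\ell$ if $M\ell\le K$,
and $K\log(eM\ell/K)$ otherwise. In both cases it is of order
$K\log(1+M\ell/K)$.
\end{proof}

\end{document}
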